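# Cardinalities under Path-Functional Dependencies in the Guarded Two-Variable Fragment with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sentence of the guarded two-variable fragment with counting, together with a database and path-functional key dependencies of any arity. Up to a computable constant factor, the cardinalities that its unary predicates can jointly take in finite models are the solutions of a computable positive Boolean combination of inequalities $n_i\le n_1^{a_1}\cdots n_r^{a_r}$ with natural exponents. Every such combination occurs. For unary and binary dependencies over total functions, it is ExpTime-complete to decide whether prescribed polynomial orders of magnitude are attainable, whereas the exact inequality $|P|<|Q|^2$ has an undecidable finite entailment problem.

## 1. Introduction

A key says which values suffice to identify an object, and thereby limits the number of objects there can be. A timetable, for example, might be forbidden to give the same slot to two lectures by members of one department:
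$$
\forall x\forall y\,\big(\mathrm{slot}(x)=\mathrm{slot}(y)\wedge \mathrm{dept}(\mathrm{lecturer}(x))=\mathrm{dept}(\mathrm{lecturer}(y))\rightarrow x=y\big). \tag{1.1}
$$
The number of lectures is then at most the number of slots times the number of departments. If, in addition, every student attends a lecture and no lecture has more than 100 students, the number of students is at most 100 times that product. This paper determines, up to constant factors, all the cardinality laws that follow from such constraints.

Constraint (1.1) is a *path-functional dependency*, a notion due to Weddell [Wed89] and much studied in description logic [TW08]. We consider only the key form, whose conclusion is $x=y$. The conditions on students belong to $\mathcal{GC}^2$, the guarded two-variable fragment with counting quantifiers, whose finite satisfiability problem is ExpTime-complete [Pra07]. Kourtis and Pratt-Hartmann [KP17] proved that the complexity is the same for the logic $\mathcal{GC}^2\mathcal{DK}$, which adds a database and unary and binary dependencies. Their proof eliminates the dependencies by passing to a larger model without short cycles. This settles whether a model exists, but loses the information about cardinalities that keys carry.

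The possible tuples of cardinalities of unary predicates $P_1,\dots,P_r$ form the (many-sorted) *spectrum* of a sentence. Without keys, spectra are governed by linear arithmetic. Kopczyński and Tan [KT15] showed that they are semilinear for the whole two-variable fragment with counting. Lukumbuzya and Šimkus [LŠ21] used integer programming to decide whether a predicate of an expressive description logic is bounded in terms of others. Keys lead outside linear arithmetic. Arenas, Fan and Libkin [AFL08] related XML specifications with keys to systems of inequalities $x\le yz$, in the case where each element type has at most one key and that key consists of its own attributes. The size bounds of [AGM13, GLVV12] concern a different quantity, the output of a conjunctive query. We know of no earlier description of spectra when keys may overlap, follow paths, refer to one another recursively and interact with counting quantifiers.

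We give such a description for the logic $\mathcal{GC}^2\mathcal{DK}^*$, which allows dependencies of any arity over partial functions. Call a positive Boolean combination of inequalities
$$
n_i\le n_1^{a_1}\cdots n_r^{a_r}\qquad(a_1,\dots,a_r\in\mathbb N) \tag{1.2}
$$
a *monomial condition*. Our main result, Theorem 6.2, states that, up to constant factors, the spectra of $\mathcal{GC}^2\mathcal{DK}^*$ are exactly the solution sets of monomial conditions. Both the condition and the factor can be computed from the sentence.

It follows that, for a finitely satisfiable sentence, the largest size of $P$ compatible with $|Q|\le n$ is either eventually infinite or $\Theta(n^j)$ for a computable integer $j$. Growth rates such as $n\log n$, $n^{3/2}$ and $2^n$ never occur. It also follows that one can decide whether one polynomial in the cardinalities is bounded by a constant multiple of another, where both have natural coefficients.

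For $\mathcal{GC}^2\mathcal{DK}$ itself we obtain tight complexity bounds. Deciding whether the predicates can have prescribed polynomial orders of magnitude is ExpTime-complete (Theorem 7.1); finite satisfiability is the case in which nothing is prescribed. The constant factor cannot be dispensed with, since it is undecidable whether a sentence of this logic finitely entails $|P|<|Q|^2$ (Theorem 7.2).

Our strategy is to summarize a large model by a *template*: a small model whose elements carry weights, standing for the logarithms of population sizes. Section 3 defines templates and the inequalities their weights must satisfy. Section 4 turns a template into a model by replacing its elements with vector spaces, using an argument from linear network coding [KM03, HMK+06]. Section 5 extracts a template of bounded size from an arbitrary model. Simply counting the elements of each local type will not do here, because a large class may point into a tiny part of another, and refining the types reproduces the difficulty. We instead lower the weights repeatedly until redirecting edges can repair what remains, and bound the number of rounds by Dickson's lemma. Section 6 combines the two constructions, and Section 7 treats complexity and undecidability.

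## 2. Preliminaries

### 2.1. The logics and their spectra

All structures are finite, and all predicates are unary or binary. In $\mathcal{GC}^2$, formulas use the variables $x,y$ and equality, but no constants. The quantifiers $\exists_{\le m}$, $\exists_{\ge m}$, $\exists_{=m}$, with $m$ in binary, must be guarded by an atom containing both variables. Ordinary quantifiers may also be applied to any formula with at most one free variable. A *database* is a finite set of ground literals. Distinct constants denote distinct elements.

Certain binary predicates, the *key predicates*, are always interpreted as irreflexive partial functions. For a word $\bar f=f_1\cdots f_j$ of key predicates, the $\bar f$*-walk* from $a$ is the sequence $a=a_0,\dots,a_j$ with $f_i(a_{i-1},a_i)$ for all $i$, if it exists. We then write $\bar f(a)=a_j$. A *dependency* of arity $k\ge1$ is an expression $\mathrm{Key}[\bar f_1,\dots,\bar f_k]$. It *applies* at $a$ if every $\bar f_i(a)$ exists. It is *satisfied* if, whenever it applies at $a$ and $b$ and $\bar f_i(a)=\bar f_i(b)$ for all $i$, we have $a=b$.

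A sentence of $\mathcal{GC}^2\mathcal{DK}^*$ has the form $\psi=\varphi\wedge\Delta\wedge K$, with $\varphi$ a $\mathcal{GC}^2$-sentence, $\Delta$ a database and $K$ a finite set of dependencies. The logic $\mathcal{GC}^2\mathcal{DK}$ of [KP17], in its standard form, is the case where all arities are at most 2 and all key predicates are total. We regard totality as a conjunct of $\varphi$.

Fix unary predicates $P_1,\dots,P_r$. Since we work up to constant factors, we put $\#P=\max(1,|P|)$, and define
$$
\mathrm{Spec}(\psi)=\{(\#P_1^{\mathfrak A},\dots,\#P_r^{\mathfrak A})\mid \mathfrak A\models\psi\}.
$$
For a monomial condition $\Phi$, let $\mathrm{Sol}(\Phi)$ be its set of solutions in positive integers. Empty conjunctions and disjunctions are allowed. Two sets of tuples are $c$*-close* if every member of either lies within a factor $c$, in each coordinate, of some member of the other.

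The *logarithmic form* of $\Phi$ replaces each inequality (1.2) by $\gamma_i\le\sum_j a_j\gamma_j$, over the non-negative reals. Its solutions are preserved by scaling and by taking limits. They are also preserved by rounding all coordinates up, and by truncating all coordinates at a common bound, since these two operations are monotone, subadditive and fix 0.

Distinct elements are *adjacent* if some binary predicate relates them in some order. A constant-free two-variable formula is *local* if each of its quantified subformulas has, up to exchanging the variables, the form $\exists_{\ge m}y\,\eta(x,y)$, where $m\ge1$ and $\eta$ is always false of distinct non-adjacent elements. The truth of a local formula at an element is unaffected by disjoint unions. A *basic* sentence has the form
$$
\forall x\,\alpha(x)\wedge\bigwedge_j\exists x\,\beta_j(x)\wedge\Delta\wedge K, \tag{2.1}
$$
where $\alpha$ and the $\beta_j$ are local $\mathcal{GC}^2$-formulas.

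**Lemma 2.1.** *Every sentence $\varphi\wedge\Delta\wedge K$ can be converted in exponential time to an equivalent disjunction of basic sentences, each of polynomial size and with the same $\Delta$ and $K$.*

*Proof.* Express all counting quantifiers by $\exists_{\ge m}$ and delete vacuous quantifiers. Each remaining unguarded quantifier begins a closed subformula. Take one disjunct for each assignment of truth values to these subformulas that makes $\varphi$ true. The disjunct asserts that each of them has its assigned value, with the closed subformulas inside it replaced by their values. ∎

### 2.2. Violations of dependencies

From now on, $k\ge1$ bounds the arities in $K$, and $\ell\ge1$ bounds the lengths of its words. Put $s=2(k\ell+1)$.

A *pattern* is a connected structure over key predicates and unary predicates. It is a *tree* if its adjacency graph is one. A *violation* is a pattern consisting of two distinct elements $a,b$ and their $\bar f_i$-walks, for the words $\bar f_i$ of some dependency in $K$, such that $\bar f_i(a)=\bar f_i(b)$ for all $i$. A violation has at most $s$ elements. A structure falsifies $K$ exactly when it contains a violation as a (not necessarily induced) substructure. An *immersion* is a homomorphism that is injective on the neighbours of each element.

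**Lemma 2.2.** *No violation has an immersion into a model of $K$.*

*Proof.* Let $h$ be such an immersion. The elements $h(a)$ and $h(b)$ agree on every $\bar f_i$, so they are equal. Hence the $\bar f_1$-walks $a_0,a_1,\dots$ and $b_0,b_1,\dots$ from $a$ and $b$ have the same image. These walks start apart and end together, so $a_j\ne b_j$ and $a_{j+1}=b_{j+1}$ for some $j$. Thus $h$ identifies two neighbours of $a_{j+1}$. ∎

The next lemma extends the rewriting in [KP17, Lemma 2.2] from three-element paths to trees.

**Lemma 2.3.** *Given a tree pattern with root $v$, we can compute a local formula stating that some immersion of the pattern sends $v$ to $x$.*

*Proof.* Working from the leaves, we define for each $u\ne v$ a formula $\eta_u(x,y)$. It states that the subtree at $u$, together with the edge to the parent of $u$, has an immersion sending the parent to $x$ and $u$ to $y$. This requires the atoms on that edge and at $u$ to hold. It also requires that the children $u_1,\dots,u_j$ of $u$ can be given distinct images $z_i\neq x$ with $\eta_{u_i}(y,z_i)$.

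For non-empty $J\subseteq\{1,\dots,j\}$, write $\zeta_J=\bigvee_{i\in J}\eta_{u_i}$. By Hall's theorem, the second requirement is the conjunction over all $J$ of
$$
\exists_{\ge|J|}x\,\zeta_J(y,x)\ \wedge\ \big(\zeta_J(y,x)\rightarrow\exists_{\ge|J|+1}x\,\zeta_J(y,x)\big).
$$
The root is treated likewise, omitting the second conjunct. ∎

### 2.3. Networks of structures

We now separate the edges that must be matched one for one from those that can be redirected. The distinction corresponds to that between invertible and non-invertible messages in [Pra07].

Fix a local formula $\alpha$ and a structure $\mathfrak A$, ignoring constants. A *witness* at $a$ for a subformula $\xi=\exists_{\ge m}y\,\eta$ is an element $b$ with $\eta(a,b)$. A *support* for $\alpha$ is an irreflexive relation $\to$ on $A$ such that:

- **(S1)** $f(a,b)$ implies $a\to b$, for every key predicate $f$;
- **(S2)** for every such subformula $\xi$ of $\alpha$ and every $a$, the set $\{a\}\cup\{b\mid a\to b\}$ contains either all witnesses for $\xi$ at $a$, or at least $m$ of them.

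There is always a support whose out-degree is at most the number of key predicates plus the sum of the subscripts $m$. Any irreflexive relation containing a support is a support.

The *type* of an element records the atoms and the quantified subformulas of $\alpha$ that it satisfies. The type of a pair of distinct elements records their types and the atoms relating them.

A *network* is a finite set of nodes, each having finitely many numbered *ports*. Port $p$ of node $a$ has a target node $a\cdot p$. Some ports are grouped into pairs $(a,p),(b,p')$ with $a\cdot p=b$ and $b\cdot p'=a$. Such a pair is a *link*, and its two ports are *opposite*. Every other port is an *arrow*. The graph of a network has one undirected edge for each link and each arrow. In computing its girth, we count loops and pairs of parallel edges as cycles.

A support turns $\mathfrak A$ into a network $N$. The ports of $a$ enumerate $\{b\mid a\to b\}$, and there is a link whenever $a\to b\to a$. The *label* of $a$ lists its type and, for each port $p$, the type of $(a,a\cdot p)$ and the number of the opposite port, if any. A *rearrangement* of $N$ is a non-empty network whose nodes carry labels occurring in $N$, subject to three conditions:

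1. each node has the ports, links and opposite port numbers that its label lists;
2. the target of each port is labelled with the type prescribed for it;
3. opposite ports are assigned converse pair types.

A rearrangement of girth at least 3 defines a structure: take the atoms that the labels prescribe, and no others.

**Lemma 2.4.** *In this structure, the key predicates are irreflexive partial functions, every node has the type given by its label, and the ports form a support for $\alpha$. In particular, the structure satisfies $\forall x\,\alpha$ if $\mathfrak A$ does.*

*Proof.* By (S1), no key predicate holds against the direction of an arrow. This gives the first claim.

For the second, we use induction on $\xi=\exists_{\ge m}y\,\eta$. Let the node $t$ have the label of $a\in A$. The witnesses among $t$ and its targets correspond bijectively to those among $a$ and its targets. If $a$ satisfies $\xi$, then (S2) provides at least $m$ of these.

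Any further witness at $t$ sends an arrow to $t$. That arrow has the pair type of an arrow $b\to a'$ of $N$, where $a'$ has the same type as $a$. Then $b$ is a witness at $a'$ and $a'\not\to b$. By (S2), $a'$ satisfies $\xi$, and hence so does $a$. So if $a$ falsifies $\xi$, there are no further witnesses, and $t$ falsifies $\xi$. The same two cases verify (S2) at $t$, and (S1) is clear. ∎

We also need the familiar removal of short cycles (cf. [Pra09, Lemma 13]). A *cover* of a labelled network is a labelled network mapping onto it so as to preserve labels, ports and links, and so that the edge ends at each node are mapped bijectively. A cover of a rearrangement is a rearrangement.

**Lemma 2.5.** *Given a network and a number $g$, we can compute a cover of girth greater than $g$.*

*Proof.* Orient each arrow towards its target and each link arbitrarily. Free groups are residually finite. So a search will find a finite group $\Gamma$, with an element $x_e$ for each edge $e$, in which no non-empty reduced word of length at most $g$ in the $x_e$ is trivial. Take the nodes $(a,x)$ for $x\in\Gamma$, and let an edge $e$ from $a$ to $b$ give edges from $(a,x)$ to $(b,xx_e)$. Every cycle then spells a non-empty reduced word that is trivial in $\Gamma$. ∎

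## 3. Cuts and Templates

Consider any rearrangement. A *route* at $a$ is a sequence $u$ of at most $\ell$ ports that can be followed from $a$; its endpoint is $a\cdot u$. The *view* of $a$ is the function sending each route $u$ at $a$ to the label of $a\cdot u$.

The label of a node tells us which port, if any, carries a given key predicate. A walk may retrace links, and we remove these detours as in [KP17, Lemma 3.1]. The *spine* of the empty word at $a$ is the empty route. Suppose $\bar f$ has spine $u$ at $a$, and port $p$ of $a\cdot u$ carries $f$. If $p$ is opposite to the last port of $u$, the spine of $\bar ff$ is $u$ with its last port deleted. Otherwise it is $up$.

The spine of a word of length at most $\ell$ depends only on the view of $a$, and has the same endpoint as the walk. It never contains a port followed by its opposite. Each of its prefixes is the spine of a prefix of the word.

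Suppose a dependency of $K$ applies at $a$. Choose a prefix of each of its words, and let $U$ be the *set* of spines of these prefixes, so that equal spines count once. We call $U$ a *cut* at $a$.

**Lemma 3.1.**

1. *Every cut has at most $k$ members, and the cuts at $a$ depend only on the view of $a$.*
2. *Replacing each member of a cut by one of its prefixes gives a cut.*
3. *In the network of a model of $K$, let $a$ and $b$ have the same view, and let $U$ be a cut at $a$. If $a\cdot u=b\cdot u$ for all $u\in U$, then $a=b$.*

*Proof.* The first two claims follow from the properties of spines just noted. In the third, $a$ and $b$ agree on a prefix of each word of the dependency, and hence on each whole word. ∎

A *weighting* is a function $d$ from nodes to $\mathbb N$. It is *admissible* if

- **(W1)** the two ends of every link have the same weight;
- **(W2)** $d(a)\le\sum_{u\in U}d(a\cdot u)$ for every cut $U$ at every node $a$.

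Covers preserve views, so an admissible weighting pulls back to an admissible weighting of any cover.

A *template* for $\alpha$ and $K$ is a model $\mathfrak T$ of $\forall x\,\alpha\wedge K$, together with a support for $\alpha$ whose network has girth greater than $2\ell$. The *profile* of a weighting $d$ of $\mathfrak T$ is the vector $\gamma\in\mathbb N^r$ with $\gamma_i=\max\{d(t)\mid t\in P_i^{\mathfrak T}\}$, where $\max\emptyset=0$.

## 4. Obtaining Models from a Template

Fix a template $\mathfrak T$, a prime $q>|T|\cdot|K|$ and an admissible weighting $d$. Note that $q$ does not depend on $d$.

Put $V_t=\mathbb F_q^{\,d(t)}$. We shall assign to each port $(t,p)$ a linear map $V_t\to V_{t\cdot p}$. For ports in links we take the identity, as (W1) permits. The matrices on the arrows remain to be chosen.

Suppose $\kappa\in K$ applies at $t$, and let $R$ be the set of spines of its words at $t$. Composing the maps along these spines gives a linear map
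$$
J_{t,\kappa}\colon V_t\longrightarrow\bigoplus_{u\in R}V_{t\cdot u}.
$$
Let $R^-$ be the set of prefixes of members of $R$. Since the girth exceeds $2\ell$, distinct members of $R^-$ have distinct endpoints. Thus $R^-$ is a subtree of the network.

**Lemma 4.1.** *For each such pair $t,\kappa$, some choice of matrices makes $J_{t,\kappa}$ injective.*

*Proof.* For $u\in R^-$, define
$$
\rho(u)=\begin{cases}d(t\cdot u)&\text{if }u\in R,\\[2pt] \min\big(d(t\cdot u),\ \sum_{up\in R^-}\rho(up)\big)&\text{otherwise.}\end{cases}
$$
Unwinding the definition gives $\rho(\epsilon)=\sum_{u\in U}d(t\cdot u)$, for an antichain $U\subseteq R^-$ containing a prefix of every member of $R$. Such a $U$ is a cut, so $\rho(\epsilon)\ge d(t)$ by (W2).

We prove the following claim by induction from the leaves. Given at most $\rho(u)$ linear forms on $V_{t\cdot u}$, the matrices below $u$ can be chosen so that the values of these forms on a vector are determined by its images at those members of $R$ that extend $u$.

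If $u\in R$, the vector is itself one of those images. Otherwise, distribute the forms among the children of $u$, giving at most $\rho(up)$ of them to the child $up$. If $p$ belongs to a link, apply the inductive hypothesis at $up$ to these same forms. If $p$ is an arrow, make the forms the first rows of its matrix, which is possible because $\rho(up)\le d(t\cdot up)$. Then apply the inductive hypothesis to the corresponding coordinate forms. Different subtrees involve different arrows, so the choices do not conflict.

The lemma is the claim for the $d(t)$ coordinate forms at $u=\epsilon$. ∎

To satisfy all these requirements at once, we use the product-of-determinants argument of network coding [KM03, HMK+06].

**Lemma 4.2.** *Some choice of matrices makes all the maps $J_{t,\kappa}$ injective.*

*Proof.* Treat the matrix entries as indeterminates. By Lemma 4.1, each $J_{t,\kappa}$ has a $d(t)\times d(t)$ minor that is a non-zero polynomial over $\mathbb F_q$. (An empty minor is 1.)

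An arrow occurs at most once in the tree $R^-$. If its matrix is $L$, we therefore have $J_{t,\kappa}=J_0+J_1LJ_2$, where $J_0,J_1,J_2$ do not involve $L$. Varying one entry of $L$ adds to $J_{t,\kappa}$ a multiple of a matrix of rank at most 1. So the minor has degree at most 1 in each indeterminate.

The product of the chosen minors is thus a non-zero polynomial of degree less than $q$ in each indeterminate. Such a polynomial is non-zero at some point over $\mathbb F_q$. ∎

**Lemma 4.3.** *There is a model $\mathfrak B$ of $\forall x\,\alpha\wedge K$ such that $q^{\gamma_i}\le\#P_i^{\mathfrak B}\le|T|\,q^{\gamma_i}$ for all $i$, where $\gamma$ is the profile of $d$.*

*Proof.* Choose the matrices by Lemma 4.2. Form a network with nodes $(t,v)$, for $t\in T$ and $v\in V_t$. The node $(t,v)$ has the label of $t$. Its port $p$ leads to $(t\cdot p,Lv)$, where $L$ is the map assigned to $(t,p)$. This is a rearrangement without loops or parallel edges, so by Lemma 2.4 it defines a model $\mathfrak B$ of $\forall x\,\alpha$.

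Suppose $(t,v)$ and $(t',v')$ agree on all the words of some $\kappa\in K$. Then so do $t$ and $t'$, whence $t=t'$ because $\mathfrak T\models K$. Now $J_{t,\kappa}v=J_{t,\kappa}v'$, and so $v=v'$. Thus $\mathfrak B\models K$.

Finally, $|P_i^{\mathfrak B}|=\sum_{t\in P_i^{\mathfrak T}}q^{d(t)}$. ∎

## 5. Obtaining a Template from a Model

Throughout this section, $N$ is the network of a model of $K$, with respect to a support for $\alpha$ of out-degree at most $M$. A quantity is *bounded* if it is at most a computable function of the signature, $\alpha$, $K$ and $M$. It is *bounded in* further parameters if the function may depend on those too. No bound depends on $N$.

### 5.1. Assembling the links

Let $\chi$ be a colouring of $N$ with at most $m$ colours, such that the colour of a node determines its label. The *star* of $a$ consists of $\chi(a)$ and the list of colours $\chi(a\cdot p)$.

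Let $X\subseteq N$. An $X$*-assembly* is a finite set of nodes, each bearing the star of some node outside $X$, together with a pairing of all their link ports. The pairing must respect the colours and opposite port numbers that the stars prescribe. Arrows are left without targets. A star is $X$*-viable* if it occurs in some $X$-assembly.

**Lemma 5.1.** *There is a number $c$, bounded in $m$, such that for every $X\subseteq N$:*

1. *some $X$-assembly with at most $c$ nodes contains all the $X$-viable stars;*
2. *at most $c|X|$ nodes outside $X$ have stars that are not $X$-viable.*

*Proof.* Let $S$ be the set of stars of nodes outside $X$. A link port $(a,p)$ with opposite port number $p'$ has the *kind* $(\chi(a),p,\chi(a\cdot p),p')$. The opposite kind is obtained by exchanging the two halves of this tuple.

Define a matrix $B$ with a row for each kind and a column for each star in $S$. The entry is the number of ports of that kind in the star, minus the number of ports of the opposite kind. If $z\in\mathbb N^S$ counts the stars of an assembly, then $Bz=0$. Conversely, if $Bz=0$, then $2z$ counts the stars of an assembly. The doubling provides for kinds that are their own opposites.

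So a star is viable exactly when its coordinate is positive in some non-negative solution of $Bz=0$. Adding solutions gives a single assembly containing all viable stars. For each non-viable star, Farkas' lemma gives a rational vector $y$ such that $y^{\mathsf T}B$ is non-negative, and is positive at that star. Adding and scaling, we obtain an integer vector $y$ such that $y^{\mathsf T}B$ is non-negative, and is at least 1 at every non-viable star. The possible matrices $B$ lie in a finite set computable from $m$ and $M$. Hence the assembly and $y$ can be chosen bounded in $m$.

Now let $z$ count the stars of the nodes outside $X$. A link with both ends outside $X$ contributes nothing to $Bz$. At most $M|X|$ links have exactly one end in $X$. Therefore the number of nodes in claim 2 is at most $y^{\mathsf T}Bz\le 2M\|y\|_\infty|X|$. ∎

### 5.2. Lowering the weights

For $C\ge1$, call a weighting $d$ of $N$ $C$*-sparse* if
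$$
|\{a\mid d(a)\le v\}|\le C\,2^v\qquad\text{for all }v\in\mathbb N .
$$
For a route $u$ at $a$, let
$$
b_d(a,u)=\min\{d(a\cdot u')\mid u'\text{ is a prefix of }u\}
$$
be the least weight met along it. Define the colour $\chi_d(a)$ to consist of the view of $a$ and the function $b_d(a,\cdot)$. One colour is *below* another, written $\le$, if the views are equal and the first function is pointwise at most the second.

We lower $d$ in two steps, which address (W2) and (W1) respectively. First put
$$
d'(a)=\min\Big(\{d(a)\}\cup\Big\{\sum_{u\in U}d(a\cdot u)\ \Big|\ U\text{ a cut at }a\Big\}\Big),
$$
and write $X_v=\{a\mid d'(a)<v\}$. Then let $d^+(a)$ be the largest $v$ in the range of $d'$ such that $v\le d'(a)$ and the star of $a$ is $X_v$-viable. Stars here are taken with respect to $\chi_d$. Such a $v$ exists: at the least value of $d'$ the set $X_v$ is empty, so every star of $N$ is viable. Clearly $d^+\le d'\le d$.

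**Lemma 5.2.** *Let $d$ be $C$-sparse and take at most $h$ values. Then every value of $d^+$ is a sum of at most $k$ values of $d$, and $d^+$ is $C^+$-sparse for some $C^+$ bounded in $C$ and $h$.*

*Proof.* The first claim is immediate. For the second, fix $v$. A node $a$ with $d'(a)\le v<d(a)$ has a cut $U$ whose weights $v_u=d(a\cdot u)$ sum to at most $v$. Fix the view of $a$, the cut $U$ and the numbers $v_u$; the number of possible choices is bounded in $h$. By Lemma 3.1(3), the number of nodes matching a given choice is at most
$$
\prod_{u\in U}C\,2^{v_u}\le C^k2^v .
$$
Hence $d'$ is $C'$-sparse, with $C'$ bounded in $C$ and $h$.

If no value of $d'$ exceeds $v$, then $|N|\le C'2^v$. Otherwise let $w$ be the least value of $d'$ exceeding $v$, so that $|X_w|\le C'2^v$. A node with $d^+(a)\le v$ either lies in $X_w$ or has a star that is not $X_w$-viable. The number of colours is bounded in $h$. By Lemma 5.1, there are at most $(1+c)C'2^v$ such nodes, with $c$ bounded in $h$. ∎

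We do not wait for $d^+$ to equal $d$. Call $d$ *stable* if every node $a$ has a *substitute*, meaning a node $a'$ with
$$
\chi_d(a')\ge\chi_d(a)\qquad\text{and}\qquad d^+(a')\ge d(a).
$$
For each type $\tau$ realized in $N$, let $N_\tau$ be the set of nodes of that type, and put $\lambda_\tau=\lceil\log_2|N_\tau|\rceil$. Define $d_0(a)=\lambda_\tau$ for $a\in N_\tau$, and $d_{i+1}=d_i^+$.

**Lemma 5.3.** *For some bounded $i$, the weighting $d_i$ is stable. It takes a bounded number of values and is $C$-sparse for a bounded $C$.*

*Proof.* The weighting $d_0$ is sparse, with the number of types as its constant. By Lemma 5.2, every value of $d_i$ is a sum of at most $k^i$ of the numbers $\lambda_\tau$. The number of values of $d_i$ and its sparsity constant are therefore bounded in $i$. It remains to bound $i$.

Suppose $d_0,\dots,d_n$ are all unstable, and let $a_i$ have no substitute with respect to $d_i$. We claim that
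$$
\chi_{d_i}(a_i)\not\le\chi_{d_j}(a_j)\qquad(i<j\le n). \tag{5.1}
$$
Suppose otherwise. Since $d_j\le d_i$, we have $\chi_{d_i}(a_j)\ge\chi_{d_j}(a_j)\ge\chi_{d_i}(a_i)$. Considering the empty route, we also have $d_i^+(a_j)\ge d_j(a_j)\ge d_i(a_i)$. So $a_j$ is a substitute for $a_i$, a contradiction.

Write each number $b_{d_i}(a_i,u)$ as $\sum_\tau m_{u,\tau}\lambda_\tau$, with natural coefficients at most $k^i$. Collect these coefficients into a vector $x_i$ of fixed, bounded dimension, using 0 for absent routes and types. By (5.1), there are no $i<j$ such that $a_i$ and $a_j$ have the same view and $x_i\le x_j$.

Consider all finite sequences of pairs (view, vector) with this last property whose $i$th vector has entries at most $k^i$. They form a finitely branching tree that does not depend on $N$. By Dickson's lemma the tree has no infinite branch. By König's lemma it is finite, so its height can be computed by exploring it. This bounds $n$. (The argument is the standard one for controlled bad sequences; see [FFSS11].) ∎

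### 5.3. Redirecting the arrows

**Lemma 5.4.** *There are a bounded number $c$ and a rearrangement $N'$ of $N$, of bounded size, with an admissible weighting $e$ such that the following holds. Every type $\tau$ realized in $N$ occurs in $N'$, and the largest weight of a node of type $\tau$ lies between $\lambda_\tau-c$ and $\lambda_\tau$.*

*Proof.* Let $d$ be the stable weighting of Lemma 5.3. For each value $v$ of $d^+$, take a bounded $X_v$-assembly $N'_v$ containing all $X_v$-viable stars. Let $N'$ be the disjoint union of these assemblies, and put $e=v$ on $N'_v$. Then (W1) holds.

For $t\in N'_v$, choose a node $o(t)\in N\setminus X_v$ with the same star. Thus
$$
e(t)\le d'(o(t)). \tag{5.2}
$$
In the other direction, the star of any $a\in N$ is $X_{d^+(a)}$-viable. So it is borne by some node $t_a\in N'$ with $e(t_a)=d^+(a)$.

We now give the arrows targets. If $p$ is an arrow of $t$, choose a substitute $a'$ for $o(t)\cdot p$, and set $t\cdot p=t_{a'}$. Every port $p$ of every node $t$ then satisfies
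$$
\chi_d(o(t\cdot p))\ge\chi_d(o(t)\cdot p)\qquad\text{and}\qquad e(t\cdot p)\ge\min\big(e(t),\,d(o(t)\cdot p)\big). \tag{5.3}
$$
For an arrow, this is the definition of a substitute. For a link, the two colours are equal and $e(t\cdot p)=e(t)$.

In particular, $t\cdot p$ has the same label as $o(t)\cdot p$, so $N'$ is a rearrangement. By induction on the length of routes, (5.3) also shows that $t$ has the same view as $o(t)$.

Next we claim that, for every route $u$ at $t$,
$$
e(t\cdot u)\ge\min\big(e(t),\,b_d(o(t),u)\big). \tag{5.4}
$$
This is trivial for the empty route. For $u=pu'$, the inductive hypothesis at $t\cdot p$ and (5.3) give
$$
\begin{aligned}
e(t\cdot u)&\ge\min\big(e(t\cdot p),\,b_d(o(t\cdot p),u')\big)\\
&\ge\min\big(e(t),\,d(o(t)\cdot p),\,b_d(o(t)\cdot p,u')\big)\ \ge\ \min\big(e(t),\,b_d(o(t),u)\big).
\end{aligned}
$$

To verify (W2), let $U$ be a cut at $t$, and hence at $o(t)$. Replace each $u\in U$ by a prefix at which the minimum $b_d(o(t),u)$ is attained. By Lemma 3.1(2) the result is a cut at $o(t)$. Since weights are non-negative, (5.2) yields
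$$
\sum_{u\in U}b_d(o(t),u)\ge d'(o(t))\ge e(t).
$$
This inequality survives truncating each summand at $e(t)$. So (5.4) gives $\sum_{u\in U}e(t\cdot u)\ge e(t)$.

Finally, if $t$ has type $\tau$, then $e(t)\le d_0(o(t))=\lambda_\tau$ by (5.2). For the lower bound, choose $a\in N_\tau$ with $d(a)$ maximal. Sparsity gives $2^{\lambda_\tau-1}<|N_\tau|\le C\,2^{d(a)}$. If $a'$ is a substitute for $a$, then $t_{a'}$ has type $\tau$ and weight at least $d(a)>\lambda_\tau-1-\log_2C$. ∎

**Lemma 5.5.** *From $\alpha$ and $K$ we can compute a number $c_0$ with the following property. For every model $\mathfrak A$ of $\forall x\,\alpha\wedge K$, some template with at most $c_0$ elements has an admissible weighting whose profile $\gamma$ satisfies $|\gamma_i-\log_2\#P_i^{\mathfrak A}|\le c_0$ for all $i$.*

*Proof.* By Lemma 2.3, there is a local formula $\theta$ such that $\forall x\,\theta$ says that no violation which is a tree has an immersion. By Lemma 2.2, $\mathfrak A\models\forall x\,\theta$.

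Choose a support for $\alpha\wedge\theta$ of bounded out-degree, and apply Lemma 5.4. Pass to a cover of girth greater than $s$, and pull back the weighting. By Lemma 2.4, the resulting structure $\mathfrak T$ satisfies $\forall x(\alpha\wedge\theta)$, and its ports form a support for $\alpha$.

A violation contained in $\mathfrak T$ would have at most $s$ elements, and so would be a tree, contrary to $\theta$. Hence $\mathfrak T\models K$, and $\mathfrak T$ is a template. The estimate for $\gamma_i$ holds because $P_i^{\mathfrak A}$ is the union of boundedly many of the sets $N_\tau$. ∎

## 6. Spectra of $\mathcal{GC}^2\mathcal{DK}^*$

The database and the existential conjuncts of (2.1) will matter only through the question of whether a model exists. We settle that question first.

**Lemma 6.1.** *A basic sentence with a finite model has one whose size is at most a computable function of the sentence.*

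*Proof.* Let $\mathfrak A$ be a model of (2.1), and let $D$ be the set of elements named by constants. We may assume $D\neq\emptyset$. Expand $\mathfrak A$ with unary predicates marking each singleton of $D$ and the set $A\setminus D$.

Using Lemma 2.3, let $\alpha'$ be the conjunction of $\alpha$, the tautologies $\beta_j\vee\neg\beta_j$, and formulas forbidding immersions of all those tree patterns with at most $s$ elements that have no immersion into $\mathfrak A$. The formula $\alpha'$ comes from a finite set computable from (2.1). Choose a support for $\alpha'$ of bounded out-degree that contains all pairs of distinct elements of $D$. Lemmas 5.4 and 2.5 give a bounded rearrangement of girth greater than $s+2$ in which all the types of $\mathfrak A$ occur.

Take one copy of this rearrangement for each $a\in D$, and choose in it a node $t_a$ with the label of $a$. For every other $b\in D$, the node $t_a$ has a link to a node $t_{ab}$ with the label of $b$. For each pair $\{a,b\}$, replace the links $t_at_{ab}$ and $t_bt_{ba}$ by links $t_at_b$ and $t_{ba}t_{ab}$. The result is again a rearrangement of girth at least 3. Let $\mathfrak B$ be its structure, with the constant for $a$ denoting $t_a$. By Lemma 2.4, $\mathfrak B$ satisfies $\forall x\,\alpha'$, each $\exists x\,\beta_j$, and $\Delta$. It remains to check $K$.

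Call the nodes $t_a$ *named*. Every cycle of length at most $s$ in the network consists of named nodes. Indeed, any other node meets at most one new link, so a cycle through it uses an old edge. By the girth bound, the cycle also uses a new link. A maximal segment of old edges then joins two distinct nodes among $t_a$ and the $t_{ab}$, for some $a$. In the original copy, these were also joined by at most two of the deleted links, contradicting the girth bound.

Suppose $\mathfrak B$ contains a violation $V$, and equip $V$ with the markers inherited from $\mathfrak B$. Delete from $V$ the edges between named nodes. Since the named nodes are pairwise linked, the previous paragraph shows that what remains is a forest with at most one named node in each tree. By the choice of $\alpha'$, each tree has an immersion into $\mathfrak A$, necessarily sending $t_a$ to $a$.

The union of these immersions preserves the deleted edges too. It is injective on the neighbours of $t_a$, because all unnamed neighbours of $t_a$ carry the marker of $A\setminus D$. So $V$ has an immersion into $\mathfrak A$, contrary to Lemma 2.2. ∎

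We can now prove the main result.

**Theorem 6.2.** *Given a $\mathcal{GC}^2\mathcal{DK}^*$-sentence $\psi$ and unary predicates $P_1,\dots,P_r$, we can compute a monomial condition $\Phi$ and a number $c$ such that $\mathrm{Spec}(\psi)$ and $\mathrm{Sol}(\Phi)$ are $c$-close. Conversely, for every monomial condition $\Phi$, the set $\mathrm{Sol}(\Phi)$ is the spectrum of a $\mathcal{GC}^2\mathcal{DK}^*$-sentence.*

*Proof.* Monomial conditions are closed under disjunction, so by Lemma 2.1 we may assume that $\psi$ is basic. Using Lemma 6.1, decide whether $\psi$ has a model. If not, let $\Phi$ be false. Otherwise, find a model $\mathfrak A_0$. Its disjoint union with any model of $\forall x\,\alpha\wedge K$ satisfies $\psi$. The spectra of these two sentences are therefore $(|A_0|+1)$-close, and it suffices to treat $\forall x\,\alpha\wedge K$.

We first describe the profiles of a single template $\mathfrak T$. Let $(I_t)_{t\in T}$ be the least family of upward-closed subsets of $\mathbb N^r$ such that:

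- $I_t$ contains the $i$th unit vector if $t\in P_i^{\mathfrak T}$;
- $I_t=I_{t'}$ if $t$ and $t'$ are linked;
- if $U$ is a cut at $t$ and $\mathbf a_u\in I_{t\cdot u}$ for each $u\in U$, then $\sum_{u\in U}\mathbf a_u\in I_t$.

Applying these rules to minimal elements until nothing changes computes the finite sets $\min I_t$. The process terminates by Dickson's lemma. Let $\Phi_{\mathfrak T}$ be the monomial condition with logarithmic form
$$
\bigwedge_{i=1}^r\Big(\gamma_i\le0\ \vee\bigvee_{t\in P_i^{\mathfrak T}}\ \bigwedge_{\mathbf a\in\min I_t}\gamma_i\le\mathbf a\cdot\gamma\Big). \tag{6.1}
$$

We claim that $\gamma\in\mathbb N^r$ satisfies (6.1) exactly when it is the profile of an admissible weighting of $\mathfrak T$. If $d$ is admissible with profile $\gamma$, induction on the rules gives $d(t)\le\mathbf a\cdot\gamma$ for all $\mathbf a\in I_t$, and (6.1) follows. Conversely, put
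$$
d_\gamma(t)=\min\big(\{\max\nolimits_j\gamma_j\}\cup\{\mathbf a\cdot\gamma\mid\mathbf a\in I_t\}\big). \tag{6.2}
$$
The rules make $d_\gamma$ admissible and at most $\gamma_i$ on $P_i^{\mathfrak T}$. If (6.1) holds, its profile is $\gamma$.

Let $\Phi$ be the disjunction of the $\Phi_{\mathfrak T}$ over all templates with at most $c_0$ elements, where $c_0$ comes from Lemma 5.5. These templates can be listed. By that lemma, every member of the spectrum is within a factor $2^{c_0}$ of a solution $(2^{\gamma_1},\dots,2^{\gamma_r})$ of $\Phi$.

In the other direction, let $(n_1,\dots,n_r)$ satisfy some disjunct $\Phi_{\mathfrak T}$, and let $q$ be the least prime greater than $c_0|K|$. The vector with coordinates $\lceil\log_qn_i\rceil$ satisfies (6.1), and so is a profile. Lemma 4.3 gives a model with $n_i\le\#P_i\le c_0\,q\,n_i$ for all $i$. This proves the first statement.

For the second, suppose first that $\Phi$ is a conjunction. Delete the inequalities whose left-hand variable also occurs on the right, as these are trivially true. While some inequality reads $n_i\le1$, require $P_i$ to be empty, substitute 1 for $n_i$, and delete the inequalities with $n_i$ on the left. Each remaining inequality has the form $n_i\le n_{j_1}\cdots n_{j_m}$ with $m\ge1$. For it, take fresh key predicates $f_1,\dots,f_m$, require each $f_h$ to map all of $P_i$ into $P_{j_h}$, and add $\mathrm{Key}[f_1,\dots,f_m]$.

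Every model of the resulting sentence gives a solution of $\Phi$. Every solution is realized by a model in which the $P_i$ are disjoint, with a spare element to keep the domain non-empty. For a disjunction of conjunctions, take the disjunction of the $\mathcal{GC}^2$-parts and the union of the sets of dependencies. The key predicates of the unused disjuncts can be left empty. ∎

For unary predicates $P$ and $Q$, define the *growth function*
$$
G_\psi(n)=\sup\{\#P^{\mathfrak A}\mid\mathfrak A\models\psi,\ \#Q^{\mathfrak A}\le n\},\qquad\text{where }\sup\emptyset=0 .
$$

**Corollary 6.3.** *Let $\psi$ be a finitely satisfiable $\mathcal{GC}^2\mathcal{DK}^*$-sentence. Either $G_\psi(n)=\infty$ for all large $n$, or $G_\psi(n)=\Theta(n^j)$ for some $j\in\mathbb N$. We can decide which case holds, and compute $j$.*

*Proof.* Apply Theorem 6.2, with $m$ standing for $\#P$ and $n$ for $\#Q$, and put $\Phi$ in disjunctive normal form. Each disjunct reduces to at most one inequality $m\le n^b$ and at most one inequality $n\le m^a$. If the first is absent, then $(m,1)$ is a solution for every $m$, and $G_\psi$ is eventually infinite. If it is present and $a=0$ or $b=0$, the disjunct forces $m=1$ and contributes the exponent 0. In all other cases $(n^b,n)$ is a solution for every $n$, and the disjunct contributes the exponent $b$. Take the largest contribution. ∎

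The exponent can be very large. Using $m$ unary predicates as a binary counter, give each element a level between $0$ and $2^m-1$. Require $f$ and $g$ to map each positive level into the preceding one, and impose $\mathrm{Key}[f,g]$. If $Q$ is the bottom level and $P$ the top, then $j=2^{2^m-1}$.

**Corollary 6.4.** *Given a $\mathcal{GC}^2\mathcal{DK}^*$-sentence $\psi$ and non-zero polynomials $F,F'$ in $r$ variables with natural coefficients, we can decide whether $F\le cF'$ holds throughout $\mathrm{Spec}(\psi)$ for some constant $c$.*

*Proof.* We may replace $\mathrm{Spec}(\psi)$ by $\mathrm{Sol}(\Phi)$. Let $\deg_\gamma F$ be the maximum of $\mathbf a\cdot\gamma$ over the exponent vectors $\mathbf a$ of $F$. If $\deg_\gamma F\le\deg_\gamma F'$ for all real solutions $\gamma$ of the logarithmic form of $\Phi$, then the sum of the coefficients of $F$ serves as $c$. Otherwise the inequality fails at a rational solution, hence at an integer solution $\gamma$. The tuples $(n^{\gamma_1},\dots,n^{\gamma_r})$ then show that no $c$ exists. The criterion is a sentence of linear real arithmetic. ∎

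## 7. Complexity of Size Problems for $\mathcal{GC}^2\mathcal{DK}$

The algorithm of Theorem 6.2 relies on Dickson's lemma, and we claim no primitive recursive bound for it. For $\mathcal{GC}^2\mathcal{DK}$, however, the main size questions can be answered without computing $\Phi$.

A *size specification* gives, for each $i$, natural numbers $\mu_i\le\nu_i$ in binary. We allow $\nu_i=\infty$, which imposes no upper bound. A sentence *meets* the specification if there is a constant $c$ such that, for every $n\ge1$, the sentence has a finite model with
$$
n^{\mu_i}/c\ \le\ \#P_i\ \le\ c\,n^{\nu_i}\qquad(1\le i\le r).
$$

**Theorem 7.1.** *For $\mathcal{GC}^2\mathcal{DK}$-sentences $\psi$ (with unary and binary dependencies over total key predicates), each of the following problems is ExpTime-complete:*

1. *whether $\psi$ meets a given size specification;*
2. *whether $G_\psi(n)=O(n^j)$, for $j$ given in binary;*
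3. *whether $G_\psi(n)$ is finite for all $n$.*

*Proof.* Let $\varphi$ be a $\mathcal{GC}^2$-sentence not mentioning $P$ or $Q$. Disjoint copies of a model of $\varphi$ form a model. So $G_\varphi$ is infinite if $\varphi$ is finitely satisfiable, and zero otherwise. Hardness of problems 2 and 3 thus follows from that of finite satisfiability [Pra07].

By Corollary 6.3, the complements of problems 2 and 3 are instances of problem 1. For problem 2, prescribe exponent at least $j+1$ for $P$ and at most 1 for $Q$. For problem 3, prescribe at least 1 for $P$ and at most 0 for $Q$. It remains to solve problem 1 in exponential time. We use the theorem of [KP17] that finite satisfiability for $\mathcal{GC}^2\mathcal{DK}$ is in ExpTime.

Split $\psi$ into basic sentences, and discard those without finite models. Let $H=\max_i\mu_i$. We claim that $\psi$ meets the specification if and only if, for some remaining basic sentence,

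> $(\ast)$ some template has an admissible weighting $d\le H$ whose profile $\gamma$ satisfies $\mu\le\gamma\le\nu$.

If $(\ast)$ holds, apply Lemma 4.3 to the admissible weighting $\lceil\log_qn\rceil\cdot d$, and add a fixed model of the basic sentence. This gives the required model for $n$.

Conversely, suppose $\psi$ meets the specification. The proof of Theorem 6.2 gives, for each $n$, a solution $\mathbf m^{(n)}$ of one of finitely many conditions $\Phi_{\mathfrak T}$, within a constant factor of the prescribed bounds. One template $\mathfrak T$ serves for infinitely many $n$. Take a limit point of the corresponding vectors $(\min(H,\log_nm^{(n)}_i))_i$, and round it up. The result $\gamma$ satisfies (6.1), lies between $\mu$ and $\nu$, and has entries at most $H$. The weighting (6.2) then witnesses $(\ast)$.

We now express $(\ast)$ by a sentence of polynomial size. Treat a unary dependency $\mathrm{Key}[\bar f]$ as $\mathrm{Key}[\bar f,\bar f]$; this does not affect admissibility. Introduce a binary predicate $o$ for the support. For the empty word and each factor $\bar u$ of a word in $K$, introduce unary predicates encoding a number $d_{\bar u}(x)$ of $\lceil\log_2(H+1)\rceil$ bits.

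To compare spines, we borrow the predicates $\mathrm{fan}\langle\bar w\rangle$ of [KP17, Section 5]. Here $\bar w$ ranges over the factors of the words $\bar u\bar v^{-1}$, where $\bar u,\bar v$ are prefixes of words in $K$, and $\bar v^{-1}$ is $\bar v$ reversed with each letter replaced by its converse. The predicate $\mathrm{fan}\langle\epsilon\rangle$ holds everywhere, and for non-empty $\bar w$ we require
$$
\mathrm{fan}\langle\bar w\rangle(x)\leftrightarrow\bigvee_{\bar w=t\,\bar w'\,t'\,\bar w''}\exists y\,\big(t(x,y)\wedge\mathrm{fan}\langle\bar w'\rangle(y)\wedge t'(y,x)\wedge\mathrm{fan}\langle\bar w''\rangle(x)\big).
$$
By induction, $\mathrm{fan}\langle\bar w\rangle(a)$ implies that there is a closed $\bar w$-walk from $a$. The converse holds for a closed walk that traces out a tree, as one sees by splitting it at its first return to $a$. So when the girth exceeds $2\ell$, the atom $\mathrm{fan}\langle\bar u\bar v^{-1}\rangle(a)$ holds exactly when $\bar u$ and $\bar v$ have the same spine at $a$.

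Let $\varphi^*$ consist of $\forall x\,\alpha$, these definitions, and the following assertions.

- The predicate $o$ is irreflexive and satisfies (S1) and (S2) for $\alpha$.
- If $f(x,y)$, then $d_{f\bar u}(x)=d_{\bar u}(y)$, for each factor $f\bar u$.
- If $o(x,y)$ and $o(y,x)$, then $d_\epsilon(x)=d_\epsilon(y)$.
- For each $\mathrm{Key}[\bar f,\bar g]\in K$ and all prefixes $\bar u$ of $\bar f$ and $\bar v$ of $\bar g$, we have $d_\epsilon(x)\le d_{\bar u}(x)+d_{\bar v}(x)$. If $\mathrm{fan}\langle\bar u\bar v^{-1}\rangle(x)$ holds, then also $d_\epsilon(x)\le d_{\bar u}(x)$.
- We have $d_\epsilon\le\nu_i$ throughout $P_i$. If $\mu_i>0$, then $d_\epsilon\ge\mu_i$ somewhere in $P_i$.

Addition and comparison of binary numbers have Boolean formulas of polynomial size, so $\varphi^*$ is a $\mathcal{GC}^2$-sentence of polynomial size.

A witness for $(\ast)$ expands to a model of $\varphi^*\wedge K$. Conversely, take any finite model of $\varphi^*\wedge K$. Its adjacency relation is a support for every local formula. Take a cover of the corresponding network with girth greater than $2\ell$. The cover satisfies $\varphi^*$ by Lemma 2.4. It satisfies $K$ by Lemma 2.2, since the covering map is an immersion. With support $o$ and weighting $d_\epsilon$, it witnesses $(\ast)$.

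Problem 1 therefore reduces to exponentially many finite satisfiability tests of polynomial size. ∎

Finally, we show that decidability is lost once constant factors are taken into account.

**Theorem 7.2.** *Both of the following problems are undecidable, even for $\mathcal{GC}^2\mathcal{DK}$-sentences $\psi$ all of whose finite models satisfy $|P|\le|Q|^2$:*

1. *whether every finite model of $\psi$ satisfies $|P|<|Q|^2$;*
2. *whether $G_\psi(n)/n^2\to1$.*

*Proof.* It is undecidable whether a finite set of Wang tiles tiles the plane [Ber66], and whether it has a doubly periodic tiling [GK72]. Given a tile set, take key predicates $f$, $g$, $e_i$, $f_{i,c}$ and $g_{i,c}$, for $i\in\{0,1\}$ and each edge colour $c$. Let $\varphi$ assert the following.

- (a) The set $Q$ is non-empty, and each of its elements has a parity, 0 or 1. Each element of $P$ carries exactly one tile. Both $f$ and $g$ map $P$ into $Q$.
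- (b) For $a\in Q$, the element $e_i(a)$ has exactly one $e_i$-predecessor in $Q$ of each parity.
- (c) For $z\in P$, we have $f_{i,c}(z)=f(z)$ in two cases: when $f(z)$ has parity $i$ and the right colour of $z$ is $c$; and when $f(z)$ has parity $1-i$ and the left colour of $z$ is not $c$. The same holds for $g_{i,c}$ and $g$, with top and bottom in place of right and left.

These conditions are expressible in $\mathcal{GC}^2$. Let $\psi$ consist of $\varphi$ and the dependencies
$$
\mathrm{Key}[f,g],\qquad\mathrm{Key}[f_{i,c}\,e_i,\ g],\qquad\mathrm{Key}[f,\ g_{i,c}\,e_i].
$$

In a model of $\psi$, the first dependency identifies $P$ with a subset of $Q^2$. For $a\in Q$ of parity $i$, let $\sigma(a)$ be the other element of $Q$ with the same $e_i$-value. By (b), $\sigma$ is a permutation of $Q$ that reverses parity.

Suppose $(a,b)$ and $(\sigma a,b)$ both lie in $P$, where $a$ has parity $i$ and $(a,b)$ has right colour $c$. If the left colour of $(\sigma a,b)$ were not $c$, then by (c) the two elements would violate $\mathrm{Key}[f_{i,c}\,e_i,g]$. So horizontal neighbours match. Likewise, vertical neighbours match.

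If $|P|=|Q|^2$, the tiles at the points $(\sigma^xa,\sigma^ya)$, for any fixed $a\in Q$, therefore form a doubly periodic tiling. If the plane cannot be tiled, then by compactness some $m\times m$ square cannot. In that case, for each $(a,b)\in Q^2$, some $(\sigma^xa,\sigma^yb)$ with $0\le x,y<m$ is missing from $P$. Each missing pair accounts for at most $m^2$ pairs $(a,b)$, so $|P|\le(1-m^{-2})|Q|^2$.

For the converses, let $n\ge4$ be even and $Q=\mathbb Z/n$, with the usual parities. Let $P\subseteq Q^2$ be a set of at least $2n$ cells, tiled so that neighbouring cells match. Add a disjoint copy $Q^*=\{a^*\mid a\in Q\}$, and define the functions as follows.

- On $P$, let $f$ and $g$ be the projections, and let $e_i=f$. Where (c) does not prescribe a value, put $f_{i,c}(a,b)=a^*$ and $g_{i,c}(a,b)=b^*$.
- For $a\in Q$ of parity $i$, put $e_i(a)=e_i(a+1)=a^*$. For all $a\in Q$, put $e_i(a^*)=a$.
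- On $Q\cup Q^*$, let $f$, $g$, $f_{i,c}$ and $g_{i,c}$ all equal one fixed injection into $P$.

These functions are total and irreflexive, and satisfy (a)–(c). Every dependency has $f$ or $g$ as a component, so no element of $Q\cup Q^*$ agrees on it with another element. Two distinct elements of $P$ can agree on a dependency only if they are neighbours whose colours do not match. So we have a model of $\psi$.

A doubly periodic tiling thus gives a model with $|P|=|Q|^2$. Any tiling of the plane gives, for every even $n\ge4$, a model with $P=\{0,\dots,n-2\}^2$. Hence problem 1 has a negative answer exactly when there is a doubly periodic tiling, and problem 2 has a positive answer exactly when there is a tiling. ∎
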